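\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\secref}[1]{Section \ref{#1}}
\newcommand{\lemref}[1]{Lemma \ref{#1}}
\newcommand{\thmref}[1]{Theorem \ref{#1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Bin}{\mathbf{B}}
\newcommand{\whp}{\textbf{whp}}
\newcommand{\New}{\mathrm{New}}

\begin{document}
\title{Exact phase transition of mixing, clustering and stable search
at the backtrack-free threshold of Model RB/RD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model RB and Model RD are random constraint satisfaction problems with
$n$ variables, $n^\alpha$ values and $rn\ln n$ constraints of arity $k$
and tightness $p$. Li, Liu and Xu showed that they stop being
backtrack-free at $r_{bf}=r_{cr}/k$, where $r_{cr}=-\alpha/\ln(1-p)$. We
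prove, for all constants $k\ge2$, $\alpha>0$ and $0<p<1$, that $r_{bf}$
is also the exact threshold of rapid mixing, of clustering and of stable
search. For fixed $r<r_{bf}$, on almost all instances the Glauber
dynamics mixes in polynomial time from every solution, and we determine
its spectral gap up to a constant factor. For fixed $r>r_{bf}$, on
almost all instances every cluster of solutions has size
$e^{o(n\ln n)}$. At the same density, the least average sensitivity of
an algorithm that solves almost all instances, whatever its running
time, jumps from $n^{o(1)}$ to $\Theta(n)$. In contrast, the solutions
of almost all instances can be counted approximately in deterministic
polynomial time for every fixed $r<r_{cr}$.
\end{abstract}

\newpage

\section{Introduction}

An instance of a constraint satisfaction problem (CSP) is
\emph{backtrack-free} if its variables can be ordered so that no
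sequence of locally consistent choices runs into a dead-end \cite{F82}.
For the random CSPs known as Model RB and Model RD \cite{XL00}, Li, Liu
and Xu \cite{LLX08} found the exact density $r_{bf}$ at which this
property disappears. It is the satisfiability threshold $r_{cr}$ divided
by the arity $k$, and they proposed to read it as the limit of greedy
algorithms. However, a single bad partial assignment is enough to spoil
an ordering. So their theorem leaves open whether anything happens at
$r_{bf}$ to the solutions themselves, or to algorithms that choose
values with more care. We show that both change abruptly there. Our
results hold for every constant arity $k\ge2$, domain exponent
$\alpha>0$ and tightness $0<p<1$, with the density $r$ fixed and the
number $n$ of variables tending to infinity.

The first question concerns the solution space. Statistical physics
predicts that local Markov chains sample solutions efficiently until the
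solutions split into clusters \cite{KMRSZ07}. Achlioptas and Coja-Oghlan
\cite{AC08} proved that this splitting occurs in random $k$-SAT and
random graph colouring, when $k$ or the number of colours is large. On
the positive side, the Glauber dynamics for colourings of random graphs
is now known to mix rapidly up to the tree uniqueness threshold
\cite{LY26,S26}. For random $k$-SAT, a Glauber dynamics that is run
while the clauses are added samples up to the reconstruction threshold
\cite{G26}; see also \cite{WYYZ26} on connectivity. For Model RB, Xu,
Zhang, Liu and Gong \cite{XZLG15} proved clustering close to $r_{cr}$
and left open where it begins. Here we show that it begins exactly at
$r_{bf}$, and that rapid mixing lasts until then. Below $r_{bf}$, on
almost all instances, all solutions are connected by changes of single
variables and the Glauber dynamics mixes in polynomial time from
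\emph{every} start. We find its spectral gap up to a constant factor.
Between $r_{bf}$ and $r_{cr}$, almost all instances have
$e^{\Theta(n\ln n)}$ solutions, but \emph{every} cluster has only
$e^{o(n\ln n)}$, even if a small linear number of variables may be
changed at once.

The second question concerns search. The overlap gap method of Gamarnik
and Sudan \cite{GS17} gives lower bounds against algorithms that are
stable under perturbation of the input. For independent sets the bounds
become tight as the degree grows \cite{RV17,W22}, and for random $k$-SAT
with large $k$ the bound of \cite{BH21} is within a constant factor of
the known algorithms. Here we obtain an exact threshold for each fixed
$k$. Redraw the table of one random constraint and count the variables
whose values change in the output. Below $r_{bf}$, a greedy algorithm
solves almost all instances and changes $n^{o(1)}$ values on average.
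Above $r_{bf}$, every algorithm with constant success probability
changes $\Omega(n)$ values on average, whatever its running time. In
Model RD this excludes constant-depth circuits up to a stretched
exponential size. We do not prove hardness for all polynomial-time
algorithms.

Counting behaves differently. We give a deterministic polynomial-time
approximation scheme for the number of solutions of almost all
instances, at every $r<r_{cr}$. The estimate behind it needs none of the
conditions on $\alpha$ and $p$ used in the second moment proofs of
satisfiability \cite{XL00,LXZ20}.

Our starting point is a counting version of the vertex-centered
consistency of \cite{LLX08}. It implies that two local updates almost
commute. We turn this into a spectral gap by squaring the generator, as
was done for quantum spin chains by Knabe \cite{K88} and by Fannes,
Nachtergaele and Werner \cite{FNW92}; the trickle-down theorem
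\cite{O18} is a close relative. The main difficulty is that, well before
$r_{bf}$, variables of large degree usually have no alternative value.
We update such a variable together with its neighbours, and then compute
the cost of simulating that update. Above $r_{bf}$ we adapt the
sequences of solutions used by Rahman and Vir\'ag \cite{RV17} and Wein
\cite{W22}, and a positive correlation argument of Huang and Sellke
\cite{HS25}. The counting algorithm uses the interpolation method of
Barvinok \cite{B16}, which has been applied to other disordered systems
in \cite{BHLLR25,CWZ26}.

\secref{sec:pre} contains the definitions and the results that we quote.
\secref{sec:mix} treats mixing and clustering, \secref{sec:search}
treats search, and \secref{sec:count} treats counting. The facts that we
need about random hypergraphs are proved in \secref{sec:graph}.
\secref{sec:disc} discusses the results and their limits.

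\section{Preliminaries}\label{sec:pre}

Fix constants $k\ge2$, $\alpha>0$, $0<p<1$ and $r>0$. Implicit constants
may depend on them. Put
$$
q=1-p,\quad \lambda=-\ln q,\quad d=n^\alpha,\quad m=rn\ln n,\quad
r_{cr}=\frac{\alpha}{\lambda},\quad r_{bf}=\frac{\alpha}{k\lambda}.
$$
As usual, we treat $d$, $m$ and $qd^k$ as integers. An instance $\phi$
has a set $V$ of $n$ variables with domain $\{1,\dots,d\}$, and $m$
independent constraints. A constraint $C$ has a uniformly random set of
$k$ variables, also denoted by $C$, and a \emph{table} with one
\emph{cell} for each of the $d^k$ assignments to them. In Model RD each
cell is compatible independently with probability $q$. In Model RB a
uniformly random set of $qd^k$ cells is compatible. In both models,
\begin{equation}\label{eq:cells}
\Pr(j\text{ given distinct cells are all compatible})\le q^j.
\end{equation}
A \emph{solution} is an assignment to $V$ that uses only compatible
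cells, and $Z$ is the number of solutions. We write \whp\ for ``with
probability tending to $1$''. The following two theorems are background,
and our proofs do not use them.

\begin{thm}[\cite{XL00}]
If $\alpha>1/k$ and $k\ge1/q$, then $\phi$ is satisfiable \whp\ for
$r<r_{cr}$ and unsatisfiable \whp\ for $r>r_{cr}$.
\end{thm}

\begin{thm}[\cite{LLX08}]
The instance $\phi$ is backtrack-free \whp\ for $r<r_{bf}$, and is not
backtrack-free \whp\ for $r>r_{bf}$.
\end{thm}

The variable sets of the constraints form the \emph{constraint
hypergraph}. The degree $\deg(u)$ is the number of constraints
containing $u$, and $\Delta$ is the maximum degree. Two variables are
\emph{neighbours} if they share a constraint. This defines the
\emph{primal graph}, and $N[v]$ consists of $v$ and its neighbours. For
$A\subseteq V$, let $m(A)$ be the number of constraints inside $A$ and
$\partial(A)$ the number of constraints meeting $A$.

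Given a constant $\epsilon>0$, put $w=(kr+\epsilon)\ln n$. A variable is
\emph{light} if its degree is at most $w$, and \emph{heavy} otherwise.
Let $\rho>kr$ be the root of $\rho\ln\frac{\rho}{kr}-\rho+kr=1$. We call
the hypergraph \emph{typical} if it has the following properties, where
$K=K(k,r,\epsilon)$ is a constant.
\begin{itemize}
\item[(H1)] $\Delta=(\rho+o(1))\ln n$.
\item[(H2)] For all $u\ne v$, at most two constraints contain $u$ and
meet $N[v]\setminus\{u\}$. In particular, two variables share at most
two constraints.
\item[(H3)] Every variable has at most $K$ heavy neighbours.
\item[(H4)] $m(A)=(|A|/n)^km+o(m)$, uniformly in $A\subseteq V$.
\item[(H5)] $m(A)\le(r+\epsilon)|A|\ln n$ for all $A\subseteq V$.
\end{itemize}
By \lemref{lem:typical}, the hypergraph is typical \whp. We then put
$D=k\Delta=\Theta(\ln n)$, which bounds the degrees of the primal graph.

A \emph{row at $u$} is a constraint $C\ni u$ together with an assignment
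to $C\setminus\{u\}$. A value of $u$ \emph{passes} the row if the
resulting cell is compatible. We call $\phi$
\emph{$(t,\delta)$-regular} if $dq^t\ge1/\delta$ and, for every $u$ and
every set of $j\le t$ distinct rows at $u$, the number of values passing
all of them lies between $(1-\delta)dq^j$ and $(1+\delta)dq^j$. This
strengthens vertex-centered $t$-consistency \cite{LLX08} in two ways:
the values are counted, and several rows may come from one constraint.

The distance between two assignments is the number of variables on which
they differ. Join two solutions if their distance is at most $s$. The
components of this graph are the \emph{$s$-clusters}. To \emph{resample}
$B\subseteq V$ is to replace the current solution by a uniformly random
solution that agrees with it outside $B$. The \emph{Glauber dynamics}
resamples one uniformly random variable in each step.

Consider the real functions on solutions, with the inner product given
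by the uniform distribution. The transition operator $P_B$ of resampling
$B$ is the orthogonal projection onto the functions that depend only on
the values outside $B$. Put $Q_B=I-P_B$ and $Q_u=Q_{\{u\}}$. Then
$\langle f,Q_Vf\rangle$ is the variance of $f$. We write $S\succeq S'$
if $S-S'$ is positive semidefinite. The \emph{relaxation time}
$t_{rel}$, or inverse spectral gap, of the Glauber dynamics is the least
number with
$$
t_{rel}\cdot\frac1n\sum_uQ_u\succeq Q_V.
$$
The dynamics has nonnegative eigenvalues and at most $d^n$ states. So
from every start it is within total variation distance $\zeta$ of
uniform after $\lceil t_{rel}\ln(d^n/\zeta)\rceil$ steps
\cite[Chapter 12]{LP17}.

The \emph{redrawing process} $\phi_0,\phi_1,\dots$ starts from a random
instance. In each step it picks a uniformly random constraint and
replaces its table by an independent one. It keeps the hypergraph, and
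it is stationary and reversible. A \emph{solver} is any function that
maps each instance to one of its solutions or to a failure symbol
$\bot$. We put $\bot$ at distance $n$ from every assignment. The
\emph{average sensitivity} of a solver is the expected distance between
its outputs on $\phi_0$ and $\phi_1$; compare \cite{VY21}. A randomized
solver uses the same random bits in both runs.

We denote the binomial distribution by $\Bin(\cdot,\cdot)$. The Chernoff
bound says that a binomial variable $X$ with mean $\mu$ satisfies
$\Pr(|X-\mu|>\delta\mu)\le2e^{-\delta^2\mu/3}$ for $0<\delta<1$. In
\secref{sec:search} we also use two known results.

\begin{lem}[\cite{AKS99}]\label{lem:AKS}
If a graph has maximum degree at most $D$ and each neighbourhood spans
at most $D^2/f$ edges, where $2\le f\le D^2$, then its chromatic number
is $O(D/\ln f)$.
\end{lem}

\begin{lem}[\cite{B97}]\label{lem:Boppana}
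Consider a Boolean function computed by a circuit of size $S$ and depth
$h$, with negations and with AND and OR gates of unbounded fan-in. On a
uniformly random input, the expected number of pivotal bits, that is,
bits whose flip changes the function, is $O(\ln S)^{h-1}$.
\end{lem}

\section{The exact threshold of mixing and clustering}\label{sec:mix}

We begin with a deterministic sufficient condition for rapid mixing. Put
$$
\tau=\max\Big\{1,\frac1{dq^\Delta}\Big\}.
$$

\begin{thm}\label{thm:condition}
Suppose that the hypergraph of $\phi$ satisfies (H1)--(H3) and that
$\phi$ is $(w+4,\delta)$-regular with $\delta=n^{-\Omega(1)}$. Then for
large $n$ the instance is satisfiable, any two solutions are joined by a
path of $O(n\ln n)$ single-variable changes through solutions, and
$t_{rel}=\Theta(n\tau)$.
\end{thm}

All our counts come from one observation. A \emph{test} on a set
$W\subseteq V$ is a constraint $C$ meeting $W$, together with an
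assignment to $C\setminus W$. An assignment to $W$ passes the test if
the resulting cell is compatible. Given an ordering of $W$, we
\emph{charge} the test to the last variable of $C\cap W$.

\begin{lem}\label{lem:count}
Let $\phi$ be $(t,\delta)$-regular with $\delta<1/2$. Consider $j$
distinct tests on an ordered set $W$, at most $t$ of which are charged
to any one variable. The number of assignments to $W$ that pass all of
them lies between $(1-2\delta)^{|W|}d^{|W|}q^j$ and
$(1+\delta)^{|W|}d^{|W|}q^j$. This remains true if one value is
forbidden for each variable.
\end{lem}
\begin{proof}
Assign the variables in order. When $u$ is reached, the $j_u$ tests
charged to it have become distinct rows at $u$. So between
$(1-\delta)dq^{j_u}$ and $(1+\delta)dq^{j_u}$ values pass them.
Forbidding a value removes at most $1\le\delta dq^{j_u}$ of these.
\end{proof}

\textbf{Note}: Until the end of the proof of \thmref{thm:condition} we
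assume its hypotheses, and we write $a\approx b$ for
$a=(1+O(\delta\ln n))b$.

\medskip
Define the \emph{block} of a light variable $u$ as $B_u=\{u\}$. The
block $B_u$ of a heavy variable $u$ consists of $u$ and its light
neighbours. In a block, and in any subset of a block, we always put the
heavy variable first. By (H2) and (H3),
\begin{equation}\label{eq:heavy}
\text{a heavy variable lies in at most $2K$ constraints without light
variables.}
\end{equation}
We may assume that $2K\le w$. So \lemref{lem:count} gives the following.
Whatever the values outside $B_u$ are, the number of assignments to
$B_u$ that satisfy all constraints meeting $B_u$ is
\begin{equation}\label{eq:fill}
\approx d^{|B_u|}q^{\partial(B_u)}.
\end{equation}

\begin{lem}\label{lem:connected}
The instance is satisfiable, and any two solutions are joined by
$O(n\ln n)$ single-variable changes through solutions. If they agree
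outside a set $U$ of light variables, then only variables of $U$ need to
be changed.
\end{lem}
\begin{proof}
Assign the heavy variables first and the light ones afterwards. By
(\ref{eq:heavy}), each variable has to pass at most $w$ rows, so we get
a solution.

The paths are built from the following move. Let $x$ be a solution, $U$
a set of light variables, $v\notin U$, and $b$ a value. Suppose that
setting $v=b$ in $x$ violates no constraint disjoint from $U$. Visit the
neighbours of $v$ in $U$ one at a time. Give each of them a value that
passes its at most $w$ current rows, and also the at most two rows
obtained from these by replacing the value of $v$ with $b$. Every step
yields a solution. A constraint that contains $v$ and meets $U$ accepts
$v=b$ once its last variable in $U$ has been visited. So we can finally
set $v=b$.

Let $x$ and $y$ agree outside a set $U$ of light variables. Pick
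$v\in U$, apply the move with $U\setminus\{v\}$ and $b=y_v$, and repeat
with $U\setminus\{v\}$ in place of $U$. This reaches $y$ in at most
$|U|(D+1)$ steps.

For arbitrary $x$ and $y$, consider the subinstance induced on the heavy
variables. It is regular, and all its variables are light in it by
(\ref{eq:heavy}). Each has at most $K$ neighbours there. So the previous
paragraph joins the heavy parts of $x$ and $y$ in at most $(K+1)n$
steps. Carry out each of these steps in $\phi$ by the move, with $U$ the
set of all light variables. Then apply the previous paragraph once more.
\end{proof}

The next lemma is a standard fact about two projections; compare
\cite{FNW92}.

\begin{lem}\label{lem:two}
Let $B,B'\subseteq V$ and $0\le\sigma\le1$. Starting from a solution,
resample $B$, then resample $B'$, and record the values on
$B'\setminus B$. Suppose that any two starts that agree outside
$B\cup B'$ give distributions at total variation distance at most
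$\sigma^2$. Then
$$
Q_B+Q_{B'}\succeq(1-\sigma)Q_{B\cup B'}\quad\text{and}\quad
Q_BQ_{B'}+Q_{B'}Q_B\succeq-\sigma(Q_B+Q_{B'}).
$$
\end{lem}
\begin{proof}
All these operators act separately for each choice of the values outside
$B\cup B'$, so fix these values. Both inequalities are trivial on
constants, so we work with functions of mean zero. The range of $P_B$
consists of functions of the values on $B'\setminus B$. By hypothesis,
$P_BP_{B'}$ multiplies $\max f-\min f$ by at most $\sigma^2$ for each
such function $f$. Hence the eigenvalues of $P_BP_{B'}P_B$ are at most
$\sigma^2$, that is, $\|P_{B'}P_B\|\le\sigma$.

For $f$ and $g$ in the ranges of $P_B$ and $P_{B'}$, it follows that
$\|f+g\|^2\le(1+\sigma)(\|f\|^2+\|g\|^2)$. The map $(f,g)\mapsto f+g$
times its adjoint is $P_B+P_{B'}$, so $\|P_B+P_{B'}\|\le1+\sigma$. Thus
$S=Q_B+Q_{B'}$ satisfies $S\succeq(1-\sigma)I$, which is the first
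claim. It gives $S^2-S\succeq-\sigma S$, which is the second.
\end{proof}

We now show that updates of two different blocks almost commute.

\begin{lem}\label{lem:blocks}
If neither of $B=B_u$ and $B'=B_v$ contains the other, then the
hypothesis of \lemref{lem:two} holds with $\sigma^2=O(\delta\ln n)$.
\end{lem}
\begin{proof}
Put $X=B'\setminus B$, $Y=B\setminus B'$ and $J=B\cap B'$. All variables
of $J$ are light. Fix the values of a solution outside $B\cup B'$. Let
$j_J$ constraints meet $J$. Among the other constraints, let $j_X$ meet
$X$ but not $Y$, let $j_Y$ meet $Y$ but not $X$, and let $j_{XY}$ meet
both.

Let $\Omega$ be the set of assignments to $X$ that satisfy the $j_X$
constraints. By (\ref{eq:heavy}) and \lemref{lem:count},
$|\Omega|\approx d^{|X|}q^{j_X}$. Moreover, each $a\in\Omega$ differs in
every coordinate from all but an $O(\delta\ln n)$ fraction of $\Omega$.

For $a\in\Omega$ and an assignment $y$ to $Y$, let $L(a,y)$ count the
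assignments to $J$ that complete $(a,y)$ to a solution. It is
$\approx d^{|J|}q^{j_J}$ if $(a,y)$ satisfies the $j_Y+j_{XY}$
constraints, and zero otherwise. By (\ref{eq:fill}), the two resamplings
lead from $a$ to $a'$ with probability
$$
T(a,a')\approx
\frac{\sum_yL(a,y)L(a',y)}
{d^{|Y|+|J|}q^{j_J+j_Y+j_{XY}}\cdot d^{|X|+|J|}q^{j_J+j_X+j_{XY}}}.
$$
Suppose that $a$ and $a'$ differ in every coordinate. Then $y$
contributes to the sum exactly when it passes $j_Y+2j_{XY}$ distinct
tests on $Y$. Since $X\subseteq N[v]$ and $v\notin Y$, property (H2)
shows that each variable of $Y$ lies in at most two constraints meeting
$X$. So a light variable is charged at most $w+2$ tests, and a heavy one
at most $2K+2$. By \lemref{lem:count}, the number of contributing $y$ is
$\approx d^{|Y|}q^{j_Y+2j_{XY}}$. Therefore
$$
T(a,a')\approx d^{-|X|}q^{-j_X}\approx\frac1{|\Omega|}.
$$
So every $T(a,\cdot)$ is within $O(\delta\ln n)$ of the uniform
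distribution on $\Omega$.
\end{proof}

It remains to find the cost of moving a heavy variable by single steps.

\begin{lem}\label{lem:heavy}
Let $u$ be heavy and $N=B_u\setminus\{u\}$. Then
$48\tau(Q_u+Q_N)\succeq Q_{B_u}$. Moreover, in a uniformly random
solution each value of $u$ has probability $o(1)$, and resampling $u$
changes its value with probability at most $2dq^{\deg(u)}$.
\end{lem}
\begin{proof}
Fix the values of a solution outside $B_u$. Let $j$ of the constraints
at $u$ meet $N$, and let $\Omega$ be the set of values of $u$ that
satisfy the at most $2K$ others. Then $|\Omega|=\Theta(d)$ and
$\mu:=|\Omega|q^j\approx dq^{\deg(u)}$. By \lemref{lem:count}, each
$a\in\Omega$ has $\approx d^{|N|}q^{\partial(N)}$ extensions to $N$. So
it has probability $\approx1/|\Omega|=o(1)$.

Let $y$ be a uniformly random extension of $a$, and let $M(y)$ count the
values in $\Omega$ that are compatible with $y$. Requiring compatibility
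with one more value adds $j$ tests on $N$, at most two for each
variable. So for distinct $a,a',a''\in\Omega$, \lemref{lem:count} gives
$$
\Pr(a'\text{ is compatible with }y)\approx q^j,\qquad
\Pr(a',a''\text{ are compatible with }y)\approx q^{2j}.
$$
Summing the first estimate over $a'$ proves the last claim of the lemma.
The two estimates also show that the expectation of $M(y)$, given that
$a'$ is compatible with $y$, is at most $2+2\mu$. Note that
$1/\mu\le2\tau$. By Jensen's inequality for $1/M(y)$, resampling $N$ and
then $u$ leads from $a$ to $a'\ne a$ with probability at least
$$
\frac{q^j/2}{2+2\mu}=\frac1{4|\Omega|}\cdot\frac{\mu}{1+\mu}
\ge\frac1{12\tau|\Omega|}.
$$
Any two of these distributions therefore have common mass at least
$1/(24\tau)$. Apply \lemref{lem:two} to $N$ and $\{u\}$ with
$\sigma^2=1-1/(24\tau)$, for which $1-\sigma\ge1/(48\tau)$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:condition}]
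By \lemref{lem:connected}, only $t_{rel}$ remains to be estimated. For
$U\subseteq V$ put $\mathcal L_U=\sum_{u\in U}Q_{B_u}$. If $u$ and $v$
are at distance at least $4$ in the primal graph, then their blocks are
disjoint and no constraint meets both. In this case, and also when the
blocks are nested, $Q_{B_u}$ and $Q_{B_v}$ commute, so their product is
positive semidefinite. Each $u$ lies in $O(D^3)$ other pairs. To these
we apply Lemmas \ref{lem:two} and \ref{lem:blocks}. Expanding the square
gives
$$
\mathcal L_U^2\succeq\big(1-O(D^3\sqrt{\delta\ln n})\big)\mathcal L_U
\succeq\tfrac12\mathcal L_U.
$$
So every nonzero eigenvalue of $\mathcal L_U$ is at least $1/2$.

A function in the kernel of $\mathcal L_U$ is invariant under
single-variable changes in $U$. If $U=V$, or if all variables of $U$ are
light, then \lemref{lem:connected} shows that the kernel is the range of
$P_U$. In both cases $2\mathcal L_U\succeq Q_U$. Use this for the light
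neighbours of a heavy variable $u$. With \lemref{lem:heavy} it gives
$96\tau\sum_{v\in B_u}Q_v\succeq Q_{B_u}$, which is also trivially true
for light $u$. By (H3), each variable lies in at most $K+1$ blocks.
Hence
$$
192(K+1)\tau\sum_vQ_v\succeq2\mathcal L_V\succeq Q_V,
$$
and $t_{rel}=O(n\tau)$.

For the lower bound, let $u$ have degree $\Delta$, and let $f_a$ be the
indicator that $u$ has value $a$. Each value has probability $o(1)$, by
regularity if $u$ is light and by \lemref{lem:heavy} otherwise. So the
variances of the $f_a$ sum to $1-o(1)$. We have $Q_vf_a=0$ for $v\ne u$,
and $\sum_a\langle f_a,Q_uf_a\rangle$ is the probability that resampling
$u$ changes its value. This is at most $2/\tau$, by \lemref{lem:heavy}
if $u$ is heavy and because $\tau=1$ if $u$ is light. Hence
$t_{rel}\ge(1-o(1))n\tau/2$.
\end{proof}

We turn to random instances. They are regular as long as the expected
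number of passing values is polynomially large.

\begin{lem}\label{lem:regular}
Let $\gamma>0$ be a constant and let $dq^t\ge n^\gamma$. For large $n$
and any given hypergraph, $\phi$ is $(t,n^{-\gamma/3})$-regular with
probability at least $1-\exp(-n^{\gamma/4})$.
\end{lem}
\begin{proof}
Fix $j\le t$ distinct rows at $u$. Different pairs of a row and a value
give different cells. So in Model RD the number of passing values has
distribution $\Bin(d,q^j)$. By the Chernoff bound, it falls outside the
required interval with probability at most $2\exp(-n^{\gamma/3}/3)$.

Model RB is obtained by conditioning each table on its most likely number
of compatible cells, an event of probability at least $1/(d^k+1)$. At
most $t=O(\ln n)$ tables are involved, so the conditioning costs a
factor $e^{O(\ln^2n)}$. Finally, there are at most
$n(md^k+1)^t=e^{O(\ln^2n)}$ choices of $u$ and the rows.
\end{proof}

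Now let $r>r_{bf}$. The function
$g(s)=\alpha s-r\lambda(1-(1-s)^k)$ has $g(0)=0$ and
$g'(0)=\alpha-kr\lambda<0$. Fix $s_0\in(0,1)$ such that $g<0$ on
$(0,s_0]$. Since $\partial(A)=m-m(V\setminus A)$, property (H4) gives
$d^{|A|}q^{\partial(A)}=n^{(g(|A|/n)+o(1))n}$. So for each
$\beta\in(0,s_0)$ there is $c_\beta>0$ such that, for a typical
hypergraph and large $n$,
\begin{equation}\label{eq:cost}
d^{|A|}q^{\partial(A)}\le n^{-c_\beta n}
\quad\text{whenever }\beta n\le|A|\le s_0n.
\end{equation}

Given assignments $x^0,\dots,x^{i-1}$, let $\New_i(y)$ be the set of
variables $u$ with $y_u\notin\{x^0_u,\dots,x^{i-1}_u\}$. A
\emph{$\beta$-ladder} of length $\ell$ is a sequence of solutions
$x^0,\dots,x^\ell$ with $\beta n\le|\New_i(x^i)|\le s_0n$ for
$1\le i\le\ell$.

\begin{lem}\label{lem:ladder}
Let $r>r_{bf}$, $0<\beta<s_0$, and let $\ell>\alpha/c_\beta$ be a
constant. Given a typical hypergraph, a $\beta$-ladder of length $\ell$
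exists with probability $e^{-\Omega(m)}$.
\end{lem}
\begin{proof}
Given $x^0,\dots,x^{i-1}$ and $A$, at most $\ell^nd^{|A|}$ assignments
$x^i$ have $\New_i(x^i)=A$. In each of the $\partial(A)$ constraints
meeting $A$, such an $x^i$ uses a cell that no earlier member of the
sequence uses. By (\ref{eq:cells}) and (\ref{eq:cost}), the expected
number of ladders is at most
$d^n\big((2\ell)^nn^{-c_\beta n}\big)^\ell=e^{-\Omega(m)}$.
\end{proof}

We can now locate the transition.

\begin{thm}\label{thm:main}
Let $k\ge2$, $\alpha>0$, $0<p<1$ and $r>0$ be constants, and let $\phi$
be a random instance of Model RB or Model RD.
\begin{itemize}
\item[(a)] If $r<r_{bf}$, then \whp\ $\phi$ is satisfiable, any two
solutions are joined by $O(n\ln n)$ single-variable changes through
solutions, and
$$
t_{rel}=\Theta\Big(n\max\Big\{1,\frac1{dq^\Delta}\Big\}\Big)
=n^{1+\theta+o(1)},\qquad\theta=\max\{0,\lambda\rho-\alpha\}.
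$$
In particular, the Glauber dynamics mixes from every start in at most
$n^{2+\theta+o(1)}$ steps.
\item[(b)] If $r>r_{bf}$, then there is a constant $\beta_0>0$ such that
\whp\ every $\beta_0n$-cluster has $d^{o(n)}$ solutions. If also
$r<r_{cr}$, then \whp\ there are $d^{(1-r/r_{cr}+o(1))n}$ such clusters,
and all but an $o(1)$ fraction of the solutions lie in clusters of
diameter $o(n)$.
\end{itemize}
\end{thm}
\begin{proof}
(a) Choose $\epsilon>0$ with $2\gamma:=\alpha-\lambda(kr+\epsilon)>0$.
Then $dq^{w+4}=q^4n^{2\gamma}\ge n^\gamma$ for large $n$. By Lemmas
\ref{lem:regular} and \ref{lem:typical}, the hypotheses of
\thmref{thm:condition} hold \whp. The exponent $\theta$ comes from (H1).

(b) Put $\beta_0=s_0/2$ and fix any $\beta\in(0,\beta_0]$. Take $\ell$
as in \lemref{lem:ladder}, so that \whp\ there is no $\beta$-ladder of
length $\ell$. Inside a given cluster, take a longest $\beta$-ladder
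$x^0,\dots,x^{i-1}$. Then $1\le i\le\ell$.

We claim that every $y$ in the cluster has $|\New_i(y)|<\beta n$. Along
a path from $x^0$ to $y$, the quantity $|\New_i(\cdot)|$ starts at zero
and changes by at most $\beta_0n$ in each step. At the first solution
where it reached $\beta n$ it would be at most $s_0n$, and this solution
would extend the ladder. This proves the claim. So the cluster has at
most $(2\ell)^nd^{\beta n}$ members. Since $\beta$ is arbitrary, all
clusters have size $d^{o(n)}$ \whp.

If $r<r_{cr}$, then $Z=d^nq^me^{o(n)}=d^{(1-r/r_{cr}+o(1))n}$ \whp\ by
\thmref{thm:count}. This gives the number of clusters. By
(\ref{eq:cells}) and (\ref{eq:cost}), given a typical hypergraph, the
expected number of pairs of solutions at distance between $\beta n$ and
$s_0n$ is at most $d^nq^m2^nn^{-c_\beta n}$. By Markov's inequality,
\whp\ only $o(Z)$ solutions lie in such a pair. The cluster of any other
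solution stays within distance $\beta n$ of it. Again $\beta$ is
arbitrary.
\end{proof}

\section{The exact threshold of stable search}\label{sec:search}

In this section we follow a solution while the tables are redrawn. Below
$r_{bf}$ small repairs always suffice. Above $r_{bf}$ large repairs
cannot be avoided, even with full knowledge of the future.

\begin{lem}\label{lem:repair}
Consider the redrawing process of Model RB or Model RD.
\begin{itemize}
\item[(a)] If $r<r_{bf}$, then there is $c>0$ such that \whp\ the
following holds for all $t\le\exp(n^c)$. Every solution of $\phi_t$ can
be turned into a solution of $\phi_{t+1}$, in polynomial time, by
changing $O(\ln n)$ variables.
\item[(b)] If $r>r_{bf}$, then there are constants $c>0$, $0<\beta<1$
and an even $\ell$ with the following property. Given a typical
hypergraph, the probability that there are solutions $y^t$ of $\phi_t$,
$0\le t\le\ell m$, with all consecutive distances at most $\beta n$ is
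at most $e^{-cm}$ for large $n$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Take $\epsilon$ and $\gamma$ as in the proof of \thmref{thm:main}(a)
and put $c=\gamma/5$. By \lemref{lem:regular}, \whp\ all the instances
concerned are $(w+4,n^{-\gamma/3})$-regular. Pick a variable $u$ of the
redrawn constraint and assign the block $B_u$ again, one variable at a
time, as in (\ref{eq:fill}).

(b) Put $\beta=\min\{s_0/2,\,r\lambda/(4\alpha)\}$ and
$c'=\min\{c_\beta,\,r\lambda/4\}$, and take an even $\ell>\alpha/c'$. In
$m$ consecutive steps, the expected number of distinct constraints that
are redrawn is at least $(1-1/e)m$. By the bounded differences
inequality, with probability $1-e^{-\Omega(m)}$ this number is at least
$m/2$ in every such window up to time $\ell m$. Condition on a sequence
of chosen constraints with this property. We regard each redrawn table
as a new table with its own cells, so (\ref{eq:cells}) still holds.

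Suppose that the $y^t$ exist. Put $t_0=0$ and $x^0=y^0$. For
$1\le i\le\ell$, let $t_i$ be the first time $t>t_{i-1}$ such that
$|\New_i(y^t)|\ge\beta n$ or $t=t_{i-1}+m$. Put $x^i=y^{t_i}$ and
$A_i=\New_i(x^i)$. There are two cases.

\textbf{Case 1}. $|A_i|\ge\beta n$. Then $|A_i|\le2\beta n\le s_0n$. The
solution $x^i$ uses $\partial(A_i)$ cells that are not used by
$x^0,\dots,x^{i-1}$, and $d^{|A_i|}q^{\partial(A_i)}\le n^{-c'n}$ by
(\ref{eq:cost}).

\textbf{Case 2}. $|A_i|<\beta n$. Then $t_i=t_{i-1}+m$. The solution
$x^i$ uses at least $m/2$ cells in tables created after time $t_{i-1}$,
and $d^{|A_i|}q^{m/2}\le n^{-c'n}$ by the choice of $\beta$.

There are at most $m^\ell$ choices of the times. As in
\lemref{lem:ladder}, the expected number of such sequences is at most
$m^\ell d^n\big((2\ell)^nn^{-c'n}\big)^\ell=e^{-\Omega(m)}$.
\end{proof}

A solver does not remember its previous output, so part (a) does not yet
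give a stable solver. For this we need an ordering in which changes
cannot spread far.

\begin{lem}\label{lem:order}
A typical hypergraph has an ordering of its variables, with the heavy
ones first, such that the following holds. On average over the
constraints $C$, only $n^{o(1)}$ variables can be reached from $C$ by
increasing paths in the primal graph.
\end{lem}
\begin{proof}
By (H2), each neighbourhood in the primal graph spans at most $kD$
edges. By \lemref{lem:AKS}, the light variables have a proper colouring
from a palette of $\chi=\Theta(\ln n/\ln\ln n)$ colours. By (H3), the
heavy variables have a proper colouring with $K+1$ further colours. List
the heavy colour classes first, and then the light classes in a
uniformly random order.

An increasing path consists of at most $K+1$ heavy variables followed by
$j\le\chi$ light ones. A given sequence of $j$ light variables that
forms a path is increasing with probability at most $1/j!$. So the
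expected number of increasing paths from a given constraint is at most
$$
k(K+2)D^{K+1}\sum_{j\le\chi}\frac{D^j}{j!}
\le k(K+2)D^{K+1}\Big(\frac{eD}{\chi}\Big)^{\chi}=n^{o(1)}.
$$
Some order of the classes attains this bound on average over $C$.
\end{proof}

\begin{thm}\label{thm:search}
Let $k\ge2$, $\alpha>0$, $0<p<1$ and $r>0$ be constants, and consider
Model RB or Model RD.
\begin{itemize}
\item[(a)] If $r<r_{bf}$, then a greedy solver, whose ordering depends
only on the hypergraph, succeeds \whp\ and has average sensitivity at
most $n^{o(1)}$.
\item[(b)] If $r>r_{bf}$, then there is $c_0>0$ such that every solver
with success probability $\pi$ has average sensitivity at least
$(c_0\pi-o(1))n$.
\end{itemize}
\end{thm}
\begin{proof}
(a) Take $\epsilon$ as in the proof of \thmref{thm:main}(a). Output
$\bot$ if the hypergraph is not typical. Otherwise follow the ordering
of \lemref{lem:order}, give each variable the least value compatible
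with the earlier ones, and output $\bot$ at a dead-end. By
(\ref{eq:heavy}) and \lemref{lem:regular}, a dead-end has probability
$o(1/n)$. Suppose that both runs succeed. A variable that gets different
values on $\phi_0$ and $\phi_1$ either lies in the redrawn constraint or
has an earlier neighbour that gets different values. So it is reached
from that constraint by an increasing path, and \lemref{lem:order}
applies.

(b) Fix a typical hypergraph and the random bits of the solver. Let $G$
be the set of solved instances and $\pi_1$ its probability. Take the
transition operator of the redrawing process, and keep only the
transitions between members of $G$ whose outputs are at distance at most
$\beta n$. The resulting operator $M$ is self-adjoint with respect to
the distribution of instances. Put $\pi_2=\langle1_G,M1_G\rangle$.

Suppose that $\pi_1\ge e^{-cm/2}$. Since $\ell m$ is even, Jensen's
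inequality for the spectral measure of $1_G/\sqrt{\pi_1}$ and
\lemref{lem:repair}(b) give
$$
\pi_1(\pi_2/\pi_1)^{\ell m}\le\langle1_G,M^{\ell m}1_G\rangle\le e^{-cm}.
$$
Hence $\pi_2\le e^{-c/(2\ell)}\pi_1$. With probability $\pi_1-\pi_2$,
the instance $\phi_0$ is solved and the two outputs are at distance more
than $\beta n$. So, for every value of $\pi_1$, the expected distance is
at least $c_0(\pi_1-e^{-cm/2})n$, where $c_0=\beta(1-e^{-c/(2\ell)})$.
Now average over the hypergraph and the random bits.
\end{proof}

As in \cite{GJW24,YZ26}, a lower bound of this kind applies to shallow
circuits.

\begin{cor}\label{cor:circuit}
Consider Model RD with $r>r_{bf}$, and fix $h$. Let a circuit of depth
$h$ and size $\exp(o(n^{1/(h+1)}))$ read the cells of the tables and
write an assignment in binary. Then it finds a solution with probability
$o(1)$, even if it depends arbitrarily on the hypergraph.
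\end{cor}
\begin{proof}
Two more layers and polynomially many gates compute a bit that says
whether the output is a solution. This defines a solver. Let $S$ be the
total size.

Each input bit can be generated by making it uniform with probability
$2\min\{p,q\}$ and constant otherwise. Whether a bit is pivotal does not
depend on how that bit is generated. Applying \lemref{lem:Boppana} after
the constant bits are fixed, we see that each output has
$O(\ln S)^{h+1}=o(n)$ pivotal bits on average.

Redraw a random table one bit at a time. Each intermediate instance has
the original distribution, so a given output changes with probability
$o(n)/m$. There are $O(n\ln n)$ value bits, and a change of the success
bit contributes distance $n$. So the average sensitivity is
$O(n\ln n)\cdot o(n)/m=o(n)$. Now apply \thmref{thm:search}(b).
\end{proof}

\section{The number of solutions}\label{sec:count}

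In this section we estimate $Z$ for all $r<r_{cr}$. For a constraint $C$
and an assignment $x$, let $\xi_C(x)$ be $1/q-1$ if $x$ satisfies $C$,
and $-1$ otherwise. For a set $F$ of constraints, let $V(F)$ be the set
of their variables, and let $\omega(F)$ be the average of
$\prod_{C\in F}\xi_C(x)$ over all assignments $x$. For $U\subseteq V$
and nonempty $A\subseteq V$ put
$$
\Xi_U(z)=\sum_{F:\,V(F)\subseteq U}z^{|V(F)|}\omega(F),\qquad
\psi(A)=\sum_{F\text{ connected}:\,V(F)=A}\omega(F).
$$
Expanding $\prod_C(1+\xi_C)$ shows that $d^{|U|}q^{m(U)}\Xi_U(1)$ is the
number of solutions of the subinstance induced on $U$. Also, $\psi(A)=0$
unless $A$ is connected in the primal graph. At most $D^{2a}$ connected
sets of size $a$ contain a given variable, as one sees by walking around
a spanning tree.

\begin{lem}\label{lem:weights}
If $r<r_{cr}$, then there is a constant $\gamma>0$ such that \whp\
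$|\psi(A)|\le n^{-\gamma|A|}$ for all $A$.
\end{lem}
\begin{proof}
Choose $\epsilon>0$ with $5\gamma_0:=\alpha-\lambda(r+\epsilon)>0$, and
fix a typical hypergraph. View $\xi_C$ as a random vector indexed by the
cells of $C$. It has mean zero. In both models its covariance matrix has
norm at most $\kappa=\frac pq(1-d^{-k})^{-1}$, and
$\ln(1+\kappa)=\lambda+o(1)$.

The tables are independent, so $\E(\omega(F)\omega(F'))=0$ for
$F\ne F'$. Moreover, $\omega(F)$ is the scalar product of
$\bigotimes_{C\in F}\xi_C$ with a probability vector that is uniform on
$d^{|V(F)|}$ points. So $\E(\omega(F)^2)\le\kappa^{|F|}d^{-|V(F)|}$. By
(H5),
$$
\E(\psi(A)^2)\le(1+\kappa)^{m(A)}d^{-|A|}\le n^{-4\gamma_0|A|}.
$$
Put $a_0=\lceil1/\gamma_0\rceil$. By Markov's inequality, the
probability that $|\psi(A)|>n^{-\gamma_0|A|}$ for some $A$ with
$|A|\ge a_0$ is at most $n\sum_{a\ge a_0}(D^2n^{-2\gamma_0})^a=o(1)$.

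If $|A|<a_0$, then $m(A)\le a_0^2$ by (H2). By \lemref{lem:regular},
\whp\ $\phi$ is $(a_0^2,n^{-\alpha/6})$-regular. Then
\lemref{lem:count} shows that $\prod_{C\in F}(1+\xi_C)$ has average
$1+O(n^{-\alpha/6})$ for each set $F$ of constraints inside $A$. By
inclusion and exclusion, $\omega(F)=O(n^{-\alpha/6})$ for each nonempty
such $F$, so $\psi(A)=O(n^{-\alpha/6})$. We can take
$\gamma=\min\{\gamma_0,\alpha/(7a_0)\}$.
\end{proof}

\begin{thm}\label{thm:count}
Let $k\ge2$, $\alpha>0$, $0<p<1$ and $0<r<r_{cr}$ be constants. There is
a deterministic algorithm such that \whp\ a random instance of Model RB
or Model RD has the following properties. We have $Z=d^nq^me^{o(n)}$,
and for every $0<\zeta<1$ the algorithm computes $\ln Z$ with error at
most $\zeta$ in $(n/\zeta)^{O(1)}$ arithmetic operations.
\end{thm}
\begin{proof}
Assume (H1) and the conclusion of \lemref{lem:weights}, and put
$R=n^{\gamma/2}$. The weight $\omega(F)$ is multiplicative over the
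components of $F$. Splitting off the component that contains $v\in U$
gives
$$
\Xi_U(z)=\Xi_{U\setminus\{v\}}(z)+
\sum_{A:\,v\in A\subseteq U}z^{|A|}\psi(A)\,\Xi_{U\setminus A}(z).
$$
Put $\eta=\sum_{a\ge1}(2D^2n^{-\gamma/2})^a=o(1)$. We claim that, for
all complex $z$ with $|z|\le R$,
$$
\Xi_U(z)\ne0\quad\text{and}\quad
\Big|\frac{\Xi_U(z)}{\Xi_{U\setminus\{v\}}(z)}-1\Big|\le\eta.
$$
This is the usual induction on $|U|$ for polymer models \cite{D96},
starting from $\Xi_\emptyset=1$. Since $\eta\le1/2$, the claim for
smaller sets gives
$|\Xi_{U\setminus A}(z)|\le2^{|A|}|\Xi_{U\setminus\{v\}}(z)|$. The
recursion then gives the claim for $U$. Taking $z=1$, we get
$Z=d^nq^m\Xi_V(1)=d^nq^me^{o(n)}$.

Write $\Xi_V(z)=\prod_i(1-z/z_i)$. There are at most $n$ roots $z_i$,
and $|z_i|>R$ for all of them. So
$$
\ln\Xi_V(1)=-\sum_{j\ge1}\frac1j\sum_iz_i^{-j},
$$
and the terms with $j>s$ contribute at most $nR^{-s}$ in absolute value.
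Take $s=\lceil\ln(n/\zeta)/\ln R\rceil$. By Newton's identities, the
first $s$ terms can be computed from the coefficients of
$z,\dots,z^s$ in $\Xi_V$. The coefficient of $z^j$ is
$$
\sum_{|U|=j}\ \sum_{W\subseteq U}(-1)^{|U\setminus W|}\,\Xi_W(1).
$$
We evaluate it by enumerating the assignments to each $W$. The total
cost is $(nd)^{O(s)}=(n/\zeta)^{O(1)}$.
\end{proof}

\section{Structure of random hypergraphs}\label{sec:graph}

In this section we verify the properties listed in \secref{sec:pre}.
Property (H5) also appears in the proof of the width bound in
\cite{LLX08}.

\begin{lem}\label{lem:typical}
For every $\epsilon>0$ there is a constant $K$ such that (H1)--(H5) hold
\whp.
\end{lem}
\begin{proof}
(H1) Each degree has distribution $\Bin(m,k/n)$. For constant $y>kr$,
Stirling's formula gives $\Pr(\deg(u)\ge y\ln n)=n^{-f(y)+o(1)}$, where
$f(y)=y\ln\frac y{kr}-y+kr$ is increasing and $f(\rho)=1$. For $y>\rho$,
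the union bound gives $\Delta<y\ln n$ \whp. The degrees are sums of
independent samples without replacement, so they are negatively
associated \cite{JP83}. Hence for $kr<y<\rho$ we have
$\Pr(\Delta<y\ln n)\le(1-n^{-f(y)+o(1)})^n=o(1)$.

(H2) Consider the bipartite incidence graph of variables and
constraints. A fixed subgraph with $a$ variables, $b$ constraints and
$j$ edges has $O(n^{a+b-j}\ln^bn)$ copies in expectation. So \whp\ no
subgraph on at most $11$ nodes has more edges than nodes. Suppose that
three constraints contain $u$ and meet $N[v]\setminus\{u\}$. Each of
them is joined to $v$ by a walk of length at most $3$ that avoids $u$.
The union of these walks is connected and has at most $10$ nodes. Adding
$u$ and its three edges gives a subgraph with more edges than nodes.

(H3) Suppose that (H2) holds and that $u$ has a set $A$ of $K$ heavy
neighbours. Choose at most $K$ constraints through $u$ that cover $A$.
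Since two variables share at most two constraints, at least $Kw-K^2$
other constraints meet $A$.

The expected number of ways to choose a variable, at most $K$
constraints through it, and $K$ variables in them is $O(n\ln^Kn)$. Given
such a choice, the number of other constraints meeting the $K$ variables
is dominated by $\Bin(m,kK/n)$, whose mean is $Kkr\ln n$. By the
Chernoff bound, for large $n$ it reaches $Kw-K^2$ with probability at
most $2n^{-cK}$, where $c>0$ depends only on $kr$ and $\epsilon$. Any
$K>1/c$ will do.

(H4) Each $m(A)$ is binomial with mean $((|A|/n)^k+O(1/n))m$. By
Hoeffding's inequality, it deviates from its mean by more than
$m/\ln^{1/3}n$ with probability at most $2\exp(-2rn\ln^{1/3}n)$. There
are only $2^n$ sets $A$.

(H5) For $|A|\ge n/e^2$ this follows from (H4). Let $|A|=a<n/e^2$ and
$y=\lceil ra\ln n\rceil$. Then
$$
\Pr(m(A)\ge y)\le\Big(\frac{em(a/n)^k}{y}\Big)^y
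\le\Big(\frac{ea}n\Big)^y\le\Big(\frac an\Big)^{y/2}.
$$
There are at most $(n/a)^{2a}$ sets of size $a$. So the total failure
probability is at most $\sum_{a\ge1}(e^4n^{-r})^a=o(1)$.
\end{proof}

\section{Discussions}\label{sec:disc}

In Model RB/RD, five transitions occur at the single density
$r_{bf}=r_{cr}/k$. Backtrack-free orderings disappear \cite{LLX08}, the
solution space breaks into small clusters, the Glauber dynamics stops
mixing, small repairs stop being enough, and stable solvers cease to
exist. All five are governed by the quantity $dq^{kr\ln n}$, the
expected number of values left to a variable of average degree when its
neighbours are fixed.

The first implication concerns the power of greedy algorithms. Above
$r_{bf}$, a rule for choosing values could still succeed by computing a
solution in advance, so a lower bound has to measure some resource.
\thmref{thm:search} measures sensitivity. A greedy solver is stable up
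to $r_{bf}$, and beyond $r_{bf}$ no solver with constant success
probability has sublinear sensitivity. In this sense the reading of
$r_{bf}$ proposed in \cite{LLX08} is correct. The theorem does not
exclude an efficient but unstable algorithm, and we have not treated the
critical density $r=r_{bf}$.

The second implication concerns variables of large degree. They do not
move the threshold, but they determine the speed of the dynamics. The
exponent $\theta$ in \thmref{thm:main} is zero for small $r$. It becomes
positive when $\lambda\rho$ passes $\alpha$, strictly before $r_{bf}$,
and it stays bounded as $r$ approaches $r_{bf}$. The relaxation time is
known up to a constant factor, while our bounds on the mixing time
differ by a factor $O(n\ln n)$. We expect the mixing time to be
$n^{1+\theta+o(1)}$.

The third implication concerns the link between satisfiability and local
properties that was suggested in \cite{LLX08}. Take $\zeta=1/n$ in the
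proof of \thmref{thm:count}, so that $s$ is a constant. Then, for every
$r<r_{cr}$, \whp\ the solution counts of the subinstances on boundedly
many variables determine $Z$ up to a factor $1+o(1)$. Between $r_{bf}$
and $r_{cr}$, local information thus tells us how many solutions there
are, although no stable solver can find one.

\end{document}
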